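# Data Dependence Costs Stochastic Convex Optimization an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent data, stochastic gradient descent (SGD) minimizes a nonsmooth convex function to accuracy $\epsilon$ using the optimal number $\Theta(\epsilon^{-2})$ of samples. With dependent data and a general stochastic subgradient oracle, the known sampling schemes lose at least a logarithmic factor. In this paper, we determine how much must be lost. The sample complexity is $\Theta(\epsilon^{-2}\log^*\epsilon^{-1})$ over geometric $\phi$-mixing data, and $\Theta((\tau+\log^*\epsilon^{-1})\epsilon^{-2})$ over Markov chains with mixing time $\tau$. Over algebraic $\phi$-mixing data with exponent $\theta$, it is $\Theta(\epsilon^{-2}\log\log\epsilon^{-1})$ for $\theta>16$ and $\epsilon^{-2}(\log\log\epsilon^{-1})^{\Theta(1)}$ for every $\theta>1/2$. Moreover, the independent-data rate is attainable if and only if the mixing coefficient vanishes at a finite lag. The lower bounds cover randomized algorithms. The matching upper bounds use a new sampling scheme that evaluates old iterates on new samples, with different lags for different directions of the gradient.

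## 1 Introduction

Many learning algorithms read their data from a single trajectory, such as a time series or a Markov decision process. The current iterate is then correlated with the next sample, so the stochastic gradient is biased. The strength of this effect is commonly measured by a mixing coefficient $\phi(k)$, which bounds the influence of the past on the sample $k$ steps ahead (Agarwal and Duchi, 2013).

Ma et al. (2022) asked how the data sampling scheme affects the resulting sample complexity. For SGD with periodic subsampling, they proved the bound $\mathcal O(\epsilon^{-2}(\log\epsilon^{-1})^{1/\theta})$ when $\phi(k)=\exp(-k^\theta)$, and $\mathcal O(\epsilon^{-2-1/\theta})$ when $\phi(k)=k^{-\theta}$. For mini-batch SGD they obtained better bounds, including $\mathcal O(\epsilon^{-2})$ in the geometric case. The regret analysis behind the mini-batch bounds assumes a smooth objective and convex sample losses.

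Comparing particular schemes does not tell us what the best scheme can achieve. To our knowledge, this is open in the standard nonsmooth oracle model even for Markov chains. The lower bound is $\Omega(\tau\epsilon^{-2})$ (Duchi et al., 2012a), while the upper bounds carry logarithmic factors that could be artifacts of the methods. This leads to the following question.

- **Q:** *What is the best sample complexity that any sampling scheme and any update rule can achieve over dependent data? Does fast mixing restore the independent-data rate?*

We show that the answer to the second question is no. We answer the first up to constant factors for Markovian, geometric and sufficiently fast algebraic mixing.

### 1.1 Our Contributions

We study the problem

$$\min_{w\in\mathcal W} f(w),\qquad \mathbb E_{\xi\sim\mu}[g(w;\xi)]\in\partial f(w),\tag{P}$$

where $f$ is convex and each sample of a dependent stream allows one evaluation of the bounded oracle $g$. Table 1 summarizes the results. Here $\log^*x$ is the number of logarithms needed to bring $x$ down to at most $1$.

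**Table 1.** Orders of the sample complexity for expected error $\epsilon$. The last two columns are proved in this paper.

| Data dependence model | SGD w/ subsampling | Lower bound | Upper bound |
|---|---|---|---|
| Markov chain, mixing time $\tau$ | $\tau\epsilon^{-2}\log\epsilon^{-1}$ | $(\tau+\log^*\epsilon^{-1})\epsilon^{-2}$ | matching |
| $\phi(k)=\exp(-k^\theta)$, $\theta>0$ | $\epsilon^{-2}(\log\epsilon^{-1})^{1/\theta}$ | $\epsilon^{-2}\log^*\epsilon^{-1}$ | matching |
| $\phi(k)=k^{-\theta}$, $\theta>16$ | $\epsilon^{-2-1/\theta}$ | $\epsilon^{-2}\log\log\epsilon^{-1}$ | matching |
| $\phi(k)=k^{-\theta}$, $\frac12<\theta\le16$ | $\epsilon^{-2-1/\theta}$ | $\epsilon^{-2}\log\log\epsilon^{-1}$ | $\epsilon^{-2}(\log\log\epsilon^{-1})^3$ |

We first prove a lower bound for every mixing coefficient. The coefficient defines a sequence of widely separated time scales, and an algorithm can be forced to spend $\Omega(\epsilon^{-2})$ samples on each of a constant fraction of them.

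We then design multi-lag sampling, which spends $\mathcal O(\epsilon^{-2})$ samples per scale and matches the lower bound. A second scheme, block replay, covers every $\theta>1/2$ at the price of a cubic dependence on the number of scales.

The lower bound concerns high-dimensional problems with a general oracle. It does not apply to narrower classes, such as smooth objectives or oracles that are gradients of Lipschitz sample losses. It is therefore consistent with the mini-batch bounds of Ma et al. (2022).

### 1.2 Related Work

**Stochastic Algorithms over Dependent Data.** Duchi et al. (2012a) analyzed mirror descent with convex sample losses, and formulated the dependent-data oracle model that we use. Agarwal and Duchi (2013) and Abélès et al. (2025) gave online-to-batch conversions based on a single lag. Dorfman and Levy (2022) obtained $\widetilde{\mathcal O}(\tau\epsilon^{-2})$ with a multilevel estimator, which Beznosikov et al. (2023) developed further. Such estimators pay for logarithmically many levels. Other settings include least squares (Nagaraj et al., 2020), gradient-dominated objectives (An et al., 2026) and strongly monotone operators (Chandak et al., 2026).

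**Oracle Lower Bounds.** Our construction uses the chain functions of Nemirovski and Yudin (1983) and a standard random rotation (see Arjevani et al., 2023). The idea that a query betrays the samples used to compute it comes from adaptive data analysis (Hardt and Ullman, 2014) and from generalization lower bounds (Amir et al., 2021).

**Tools from Convex Optimization.** Multi-lag sampling uses gradients at averaged iterates (Cutkosky, 2019), randomized smoothing (Duchi et al., 2012b), the outer-product matrix of AdaGrad (Duchi et al., 2011), and optimism against delay (Flaspohler et al., 2021). Block replay uses multilevel telescoping, anchors similar to those of Allen-Zhu (2018), and a doubling argument of Peligrad and Utev (2005).

## 2 Formulation and Assumptions

All vector norms are Euclidean. For a signed measure, $\|\cdot\|_1$ is its total mass, so the $\|\cdot\|_1$-distance between two laws is twice their total variation distance.

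**Assumption 2.1.** Problem (P) satisfies the following.

1. The function $f:\mathbb R^d\to\mathbb R$ is convex.
2. The oracle is measurable, with $\|g(w;\xi)\|\le G$ and $\mathbb E_{\xi\sim\mu}g(w;\xi)\in\partial f(w)$ for all $w$.
3. The set $\mathcal W$ is convex and compact, with diameter at most $R$.

**Dependent data-generating process.** The stream $\{\xi_t\}_t$ takes values in a standard Borel space and does not depend on the algorithm. Let $\{\mathcal F_t\}_t$ be its filtration.

**Definition 2.2 ($\phi$-mixing process).** Let $\phi:\mathbb N\to[0,2]$ be non-increasing with limit zero. The stream is $\phi$-mixing if, almost surely,
$$\|\mathbb P(\xi_{t+k}\in\cdot\mid\mathcal F_t)-\mu\|_1\le\phi(k)\qquad\text{for all }t,k\ge1.$$

This is the coefficient used by Ma et al. (2022). A Markov chain has mixing time at most $\tau$ if, from every state, its $\tau$-step law is within total variation distance $1/4$ of $\mu$. In that case one can take $\phi(k\tau)=2^{1-k}$.

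**Algorithms.** At each time $t\le n$, an algorithm chooses a query point from its earlier observations and its own randomness, and observes $g(\cdot\,;\xi_t)$ at that point. It then outputs $\widehat w\in\mathcal W$. It may know $\phi,G,\mathcal W$ and $n$. We require only that the expected norms of its queries have a bound that is uniform over $d$ and over the instance, for given $n,\phi,G,R$ and $0\in\mathcal W$. This includes subsampling, mini-batching, momentum and multilevel methods.

Let $w^*$ minimize $f$ over $\mathcal W$. The *sample complexity* is the least $n$ for which some algorithm guarantees $\mathbb Ef(\widehat w)-f(w^*)\le\epsilon GR$ on all instances in all dimensions. Asymptotic statements refer to $\epsilon\to0$. Their constants may depend on $\theta$, but not on $\tau$.

## 3 Complexity Lower Bound over Dependent Data

Keeping one sample in $r$ leaves a gradient bias of at most $G\phi(r)$. SGD with subsampling therefore has error $\mathcal O(GR(\sqrt{r/n}+\phi(r)))$, which is the independent-data rate if $\phi(r)=0$ for some $r$. In this section, we show that this is the only case in which that rate is possible.

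Define the time scales and their number by
$$\lambda_0=2,\qquad\lambda_{j+1}=\Big\lceil\frac{2\lambda_j}{\phi(\lambda_j)}\Big\rceil^6,\qquad J_\phi(n)=\#\{j\ge1:\lambda_j\le n\}.$$
The sequence stops if $\phi(\lambda_j)=0$.

**Theorem 3.1.** There is a universal constant $c>0$ with the following property. For every $\phi$, every $n$ and every algorithm, there are a stationary $\phi$-mixing stream and an instance satisfying Assumption 2.1 such that
$$\mathbb Ef(\widehat w)-f(w^*)\ge cGR\sqrt{\frac{1+J_\phi(n)}n}.$$
The same holds with $\log^*n$ in place of $J_\phi(n)$ for a stationary Markov chain with mixing time $1$.

**Corollary 3.2.** The sample complexity satisfies the following.

- For geometric $\phi$-mixing data, $J_\phi(n)=\Theta(\log^*n)$, so it is $\Omega(\epsilon^{-2}\log^*\epsilon^{-1})$.
- For algebraic $\phi$-mixing data, $J_\phi(n)=\Theta(\log\log n)$, so it is $\Omega(\epsilon^{-2}\log\log\epsilon^{-1})$.
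- For Markov chains with mixing time at most $\tau$, it is $\Omega((\tau+\log^*\epsilon^{-1})\epsilon^{-2})$.
- It is $\mathcal O(\epsilon^{-2})$ if and only if $\phi(k)=0$ for some $k$.

The proofs are in Appendix A. The construction has three ingredients.

- **Queries have an age.** Every oracle response includes a random tag that the algorithm cannot separate from the signal. A query built from recent responses thus carries recent tags.
- **Young queries can be misled.** With probability at most $\phi(\ell)$, a sample may remember the last $\ell$ tags. This suffices to erase a weak signal from every query of age at most $\ell$.
- **Old queries are out of date.** The objective is a sum of chain functions, one per scale $\ell_i$. Fast progress on chain $i$ requires queries with ages in $(\ell_i,\ell_{i+1}]$. These ranges are disjoint, so the costs of the chains add. With independent data, one query would serve all the chains.

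## 4 Complexity of Online SGD with Multi-Lag Sampling

The lower bound suggests querying points of several ages. A recent point gives a timely but biased gradient, while an old point gives a nearly unbiased but late one. We choose between them separately in each direction. In directions that have rarely appeared in the responses, the bias cannot accumulate. In directions that have appeared often, we can smooth the objective cheaply, which makes the delay harmless.

Fix a number of rounds $T$, a spacing $r\ge1$, and integer lags $1=\ell_0<\ell_1<\cdots$. Set
$$\kappa_i=16^i\ell_i^8,\qquad J=\max\{i:\kappa_i\le\sqrt T\},\qquad\eta=T^{-1/2}.$$
Round $t$ skips $r-1$ samples and uses the next $J+1$, denoted $\xi_t^0,\dots,\xi_t^J$.

We first normalize the problem. Replace $f$ by $f+G\operatorname{dist}(\cdot,\mathcal W)$, and add a subgradient of the penalty to the oracle. After translating and rescaling, we may assume that $\|g\|\le1$ and that $\mathcal W$ lies in the unit ball. The error of the projection of a point onto $\mathcal W$ is at most the penalized error of that point.

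The algorithm maintains positive semidefinite matrices $A_t$ and $\Gamma_t$. The first defines the filters
$$S_t^0=0,\qquad S_t^i=(I+A_t/\kappa_i)^{-1}\ \ (1\le i\le J),\qquad S_t^{J+1}=I,\qquad P_t^i=S_t^{i+1}-S_t^i.$$
Start with $A_0=\Gamma_0=0$ and $w_t=0$ for $t\le0$. Terms $y_s^i$ with $s<1$ are omitted.

**(SGD with multi-lag sampling).** In round $t=1,\dots,T$:

1. For $i=0,\dots,J$ and $s=t-\ell_i$, draw a fresh $\gamma\sim N(0,\Gamma_s)$ and query $y_s^i=g(x_s+\gamma;\xi_t^i)$.
2. With $\Pi$ the projection onto the unit ball, set
$$d_t=\sum_iP^i_{t-\ell_i}y^i_{t-\ell_i},\qquad w_t=\Pi(w_{t-1}-\eta d_t).$$
3. With $\hat d_t=d_t/\|d_t\|$, or $\hat d_t=0$ if $d_t=0$, set
$$M_t=\hat d_t\hat d_t^\top+\sum_i4^{-i}y^i_{t-\ell_i}(y^i_{t-\ell_i})^\top,\qquad A_t=A_{t-1}+M_t,\qquad\Gamma_t=\Gamma_{t-1}+(\eta/t)^2M_t.$$
4. Extrapolate and average:
$$\widetilde w_t=w_t+\sum_iP_t^i(w_t-w_{t-\ell_i+1}),\qquad x_t=\frac1t\sum_{s=1}^t\widetilde w_s.$$

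The output $\widehat w$ is the projection of $x_T$ onto $\mathcal W$.

**Theorem 4.1.** Let Assumption 2.1 hold and let the stream be $\phi$-mixing. Suppose that
$$K:=\sum_{k\ge1}\sqrt{\phi(rk)}+\sum_{i\ge1}32^i\ell_i^8\sqrt{\phi(r\ell_{i-1})}<\infty.$$
Then SGD with multi-lag sampling uses $(r+J)T$ samples and satisfies
$$\mathbb Ef(\widehat w)-f(w^*)\le\frac{C_KGR}{\sqrt T},$$
where $C_K$ depends only on $K$.

The constant $C_K$ does not grow with the number of lags. Together with Corollary 3.2, this gives the exact orders.

**Corollary 4.2.** SGD with multi-lag sampling is optimal in each of the following cases.

- For geometric $\phi$-mixing data, choose $r=1$ and $\ell_{i+1}=2\ell_i+\lfloor\exp(\ell_i^\theta/32)\rfloor$. Then $J=\mathcal O(\log^*T)$, and the sample complexity is $\Theta(\epsilon^{-2}\log^*\epsilon^{-1})$.
- For Markov chains with mixing time at most $\tau$, choose $r=\tau$ and the same lags with $\theta=1$. Then $K$ is bounded by a universal constant, and the sample complexity is $\Theta((\tau+\log^*\epsilon^{-1})\epsilon^{-2})$.
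- For algebraic $\phi$-mixing data with $\theta>16$, choose $r=1$ and $\ell_{i+1}=\lceil2\ell_i^p\rceil$ with $1<p<\theta/16$. Then $J=\mathcal O(\log\log T)$, and the sample complexity is $\Theta(\epsilon^{-2}\log\log\epsilon^{-1})$.

For Markov chains the two costs add, because all the lags can be served within one round.

## 5 Complexity of Online SGD with Block Replay

When mixing is slower, the delays are too long to absorb by smoothing. We instead apply each gradient estimate provisionally, and withdraw it when a less biased one arrives. This scheme queries only points of $\mathcal W$.

Normalize $G=R=1$, and let $T\ge2$ be a power of two. Set $\ell_0=1$, and let $\ell_{i+1}$ be the least power of two exceeding $\ell_i^{2\theta}$, capped at $T$. Stop at $\ell_{J+1}=T$. For $\theta>1/2$ we have $J=\mathcal O(\log\log T)$. Use the rounds of Section 4 with $r=1$.

Block $(i,b)$ consists of the rounds in $((b-1)\ell_i,b\ell_i]$. Let $(i+1,b')$ be the block that contains it, and let $b_i(t)=\lceil t/\ell_i\rceil$. Write $a_{i,b}$ for the average of $w_t$ over block $(i,b)$, with $a_{i,0}=w_1\in\mathcal W$. For $i\le J$ and $1\le b\le T/\ell_i$, define
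$$Y_{i,b}=\sum_{s\in\text{block }(i,b)}g(w_s;\xi^i_{s+2\ell_i}).$$

The direction $d_t$ is the sum of the following contributions. Each $Y_{i,b}$ contributes $Y_{i,b}/\ell_i$ in every round of block $(i,b+3)$, and $-Y_{i,b}/\ell_{i+1}$ in every round of block $(i+1,b'+3)$. It is available before both blocks begin. With $\alpha=1/(4(J+2))$ and $\eta=\alpha/\sqrt T$, the update is
$$\text{(SGD with block replay):}\quad w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\eta d_t-\sum_{i=0}^{J+1}\frac{\alpha}{\ell_i}\big(w_t-a_{i,b_i(t)-1}\big)\Big).$$

**Theorem 5.1.** Let Assumption 2.1 hold, and let $\phi(k)=k^{-\theta}$ with $\theta>1/2$. SGD with block replay uses $(J+1)T$ samples, and $\widehat w=\frac1T\sum_{t=1}^Tw_t$ satisfies
$$\mathbb Ef(\widehat w)-f(w^*)\le\frac{C_\theta GR(J+2)}{\sqrt T}.$$
Hence the sample complexity is $\mathcal O(\epsilon^{-2}(\log\log\epsilon^{-1})^3)$.

## 6 Conclusion

In the stochastic subgradient oracle model, data dependence of infinite range always has an unbounded cost. For Markovian, geometric and sufficiently fast algebraic mixing, we determined this cost up to constants and gave a sampling scheme that attains it. We have not determined the exact power of $\log\log\epsilon^{-1}$ for $1/2<\theta\le16$, and we do not claim that Theorem 3.1 is tight for $\theta\le1/2$. It also remains open whether the lower bound holds for gradients of nonconvex Lipschitz sample losses.

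## A Proof of Theorem 3.1 and Corollary 3.2

If $J_\phi(n)\le3$, the claim is the classical $\Omega(GR/\sqrt n)$ bound for independent data, which is also the case $\tau=1$ of the last argument in Section A.4. We therefore assume $J:=\lfloor J_\phi(n)/2\rfloor\ge2$. By scaling, we take $G=\sqrt2$ and let $\mathcal W$ be the unit ball.

### A.1 The Hard Instance

**Parameters.** Let $\ell_1<\dots<\ell_{J+1}$ be the last $J+1$ terms of $\{\lambda_j\}$ that do not exceed $n$. Then $\ell_1\ge2^{6^J}$ and $\sum_i1/\ell_i\le1/4$. Put $a=1/(1600\sqrt n)$. For each *level* $i\le J$, put
$$\beta_i=\frac{\phi(\ell_i)}{\ell_i},\quad m_i=\Big\lceil\frac2{\beta_i}\Big\rceil,\quad L_i=\Big\lfloor\frac{m_i^2}{2000\beta_i^2}\Big\rfloor,\quad B_i=\Big\lceil\frac{8n}{JL_i}\Big\rceil,\quad a_i=a\sqrt{B_i}.$$
We have $\ell_{i+1}=m_i^6\le n$, $m_i\ge\max\{J,2^{36}\}$ and $L_i\le m_i^4$. Consequently, $8m_i\le B_i\le9n/(JL_i)$. Since $L_i\ge m_i^2/(4000\beta_i^2)$, we obtain
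$$\sqrt J\,a_i\le\frac{\beta_i}{8m_i}.\tag{1}$$

Choose $\rho\ge1$ so that, on every instance, all queries have norm at most $\rho$ with probability at least $0.99$. Choose $\omega>0$ with $4\omega\sum_ia_iB_i\le a/100$, and put $\omega'=\omega/(4n)$. Finally, take an integer $N\ge100n^2+2n\rho^2/\omega'^2$.

**Objective.** A vector $v\in\mathbb R^D$ consists of blocks $v_{i,b}\in\mathbb R^{m_i}$, for $i\le J$ and $b\le B_i$, together with $N$ tag coordinates $v(1),\dots,v(N)$. Draw independent uniform *secrets* $s_{i,b}\in\{\pm1\}^{m_i}$, and define the convex functions
$$h_{i,b}(v)=\frac12\|v_{i,b}\|-\frac{\langle s_{i,b},v_{i,b}\rangle}{\sqrt{m_i}},\qquad\Phi(v)=\sum_{i=1}^Ja_i\max_{b\le B_i}\{h_{i,b}(v)-4\omega b\}.$$

We say that $v$ *touches* block $(i,b)$ if $\|v_{i,b}\|>\omega$, and *solves* it if $h_{i,b}(v)<-2\omega$. Solving implies touching, because $-\frac12\|v_{i,b}\|\le h_{i,b}(v)\le\frac32\|v_{i,b}\|$.

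Let $k=k_i(v)$ be the largest $b\le B_i$ such that $b=1$, or $v$ touches $(i,b)$, or $v$ solves $(i,b-1)$. If $k<B_i$, then $v$ does not solve $(i,k)$ and touches no later block. The term $b=k$ of the maximum is then at least $-4\omega k-2\omega$, while every later term is at most $-4\omega k-2.5\omega$.

Thus the smallest maximizer is always either $k$ or $k'$, where $k'$ is the smallest maximizer among $b<k$ (with $k'=1$ if $k=1$). Let $\partial^i$ be a subgradient of $h_{i,b}$ at $v$ for the smallest maximizer $b$, so that $\|\partial^i\|\le3/2$. Let $\pi^i$ be the law that picks block $k$ or $k'$ by a fair coin, and then a uniform coordinate of that block. On the support of $\partial^i$ we have $\pi^i_j\ge1/(2m_i)$.

**Stream.** For $t\in\mathbb Z$, draw independently a uniform *tag* $z_t\in\{1,\dots,N\}$, *flags* $\chi_{i,t}\sim\mathrm{Bernoulli}(\beta_i)$, and auxiliary randomness for the oracle. The sample $\xi_t$ consists of these variables and, for each $i$ with $\chi_{i,t}=1$, the tags $z_{t-1},\dots,z_{t-\ell_i}$.

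This stream is stationary. The sample $\xi_{t+k}$ involves a time at or before $t$ only if a level with $\ell_i\ge k$ is flagged at time $t+k$. That event is independent of the past and has probability at most $\phi(k)/4$. Hence the stream is $\phi$-mixing.

**Oracle.** The *age* of $v$ at time $t$ is the least $k\ge1$ with $|v(z_{t-k})|>\omega'$. It is infinite if there is no such $k$, or if $\|v\|>\rho$. For fixed $v$, let $p_i(v)$ be the probability that the age exceeds $\ell_i$. By the choice of $N$, we have $p_i(v)\ge1/2$.

Independently for each level, draw $j=j_i\sim\pi^i$, and then a sign $\sigma_i$ with mean
$$\chi_{i,t}\,\mathbf 1\{\text{age}>\ell_i\}\,\frac{\sqrt J\,a_i\,\partial_j^i}{\beta_i\,p_i(v)\,\pi_j^i}.\tag{2}$$
This number is computable from $v$, $j$ and $\xi_t$, and by (1) its absolute value is at most $3/4$. With an independent fair sign $\sigma_0$ and standard basis vectors $e_j$, set
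$$y(v;\xi_t)=\sigma_0e_{z_t}+J^{-1/2}\sum_i\sigma_ie_{j_i},$$
where $e_{z_t}$ lies in the tag coordinates. This vector has norm $\sqrt2$ and takes finitely many values. Its stationary mean is $\sum_ia_i\partial^i\in\partial\Phi(v)$.

Finally, let $Q:\mathbb R^D\to\mathbb R^d$ be a uniformly random linear isometry, and define
$$f(w)=\Phi(Q^\top w),\qquad g(w;\xi)=Q\,y(Q^\top w;\xi).$$
Assumption 2.1 holds for every choice of $Q$ and of the secrets.

### A.2 Key Lemmas

Modify the algorithm to query $0$ whenever its query would have norm above $\rho$. This changes the run with probability at most $0.01$. Fix its random seed, and count its output as query $n+1$. Let $v_t$ be $Q^\top$ applied to query $t$, and let $y_t=y(v_t;\xi_t)$.

**Lemma A.1.** For large enough $d$, with probability at least $0.99$, the map $Q$ is *good*: for every possible sequence $y_1,\dots,y_{t-1}$ with $t\le n+1$, the vector $v_t$ is within $\omega'$ of their span.

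*Proof.* Fix a sequence, with span $E$. The query depends on $Q$ only through its restriction to $E$. Given this restriction, $Q$ is a uniformly random isometry from $E^\perp$ into $(QE)^\perp$. Hence $\mathbb E\operatorname{dist}(v_t,E)^2\le\rho^2D/(d-D)$. The number of sequences is finite and independent of $d$, so Markov's inequality and a union bound finish the proof. ∎

Fix a good $Q$ and a level $i$. Let $K_t=\max_{u\le t}k_i(v_u)$, and let $t_b$ be the first time at which $K_t=b$.

**Lemma A.2.** We have $K_1=1$. For $t\ge2$, the vector $v_t$ touches no block beyond $K_{t-1}$. The value $K_t$ increases only by one, exactly when $v_t$ solves block $K_{t-1}<B_i$. Moreover, if $z_1,\dots,z_n$ are distinct and $k_i(v_t)=b\ge2$, then $v_t$ has age at most $t-t_{b-1}$.

*Proof.* The responses before time $t$ vanish on blocks beyond $K_{t-1}$. Since $\omega'<\omega$, Lemma A.1 gives the first three claims.

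For the last claim, write $v_t=\sum_{u<t}c_uy_u+e$ with $\|e\|\le\omega'$. The vector $v_t$ touches block $b$ or $b-1$, and the responses before $t_{b-1}$ vanish on both. Therefore
$$\sum_{t_{b-1}\le u<t}|c_u|>\omega-\omega'\ge3n\omega'.$$
Some $u$ in this range has $|c_u|>3\omega'$. Since the tags are distinct, $|v_t(z_u)|\ge|c_u|-\omega'>\omega'$. ∎

Call a query at time $t\in[t_b,t_{b+1})$ *informative for $b$* if $k_i(v_t)=b$ and its age exceeds $\ell_i$. Call a block $b<B_i$ *cheap* if $t_{b+1}\le\min\{t_b+\ell_{i+1},n+1\}$ and fewer than $L_i$ queries are informative for $b$.

**Lemma A.3.** Each block is cheap with probability at most $0.01$.

*Proof.* We drop the index $i$ from $m_i,\beta_i,L_i$. Let $\mathbb P$ be the joint law of the secrets, the tags and the responses, with the flags integrated out. Define $\mathbb P_0$ by changing the oracle in two ways: it treats block $b$ as never solved, and it makes $\sigma_i$ fair whenever $k_i(v)=b$.

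Under $\mathbb P_0$, no later block is reached and the responses are independent of $s_{i,b}$. Indeed, $\pi^i$ then involves only the secrets of earlier blocks, and so does $\partial^i$ when $k_i(v)<b$. By Hoeffding's inequality, a vector independent of $s_{i,b}$ solves the block with probability at most $e^{-m/8}$.

Let $\mathcal E$ be the event that one of the $\ell_{i+1}$ queries after time $t_b$ solves block $b$, before $L$ informative queries have been made. Under $\mathbb P$, this is the event that $b$ is cheap. Under $\mathbb P_0$,
$$\mathbb P_0(\mathcal E)\le m^6e^{-m/8}\le e^{-m/16}.$$

Stop both processes when a query solves block $b$, before its response, or after the $L$-th informative response. The stopped process determines $\mathcal E$. Until it stops, the conditional laws differ only in $\sigma_i$ at informative queries.

The flag in (2) is independent of the tags, the secrets and the earlier responses. Averaging over it and using (1), the conditional $\chi^2$-divergence at an informative query is
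$$\sum_j\pi_j^i\Big(\frac{\sqrt J\,a_i\partial_j^i}{p_i(v)\pi_j^i}\Big)^2\le8mJa_i^2\|\partial^i\|^2\le\frac{\beta^2}m.$$
By the chain rule, the Kullback–Leibler divergence between the stopped laws is at most $L\beta^2/m\le m/2000$. Data processing gives
$$\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}\le\frac m{2000}+\log2.$$
Hence $\mathbb P(\mathcal E)\le0.008+12/m\le0.01$. ∎

### A.3 Proof of the Main Result

Call level $i$ *finished* if $k_i(v_{n+1})=B_i$, and *lucky* if more than $B_i/4$ of its blocks are cheap. For a good $Q$, Lemma A.3 and Markov's inequality show that each level is lucky with probability at most $0.04$.

Suppose that $Q$ is good, the tags are distinct, and level $i$ is finished but not lucky. We have $\sum_{b=2}^{B_i-1}(t_{b+1}-t_{b-1})\le2n$. Thus at most $2n/\ell_{i+1}\le B_i/(4m_i)$ of these blocks satisfy $t_{b+1}-t_{b-1}>\ell_{i+1}$.

After we discard those blocks and the cheap ones, at least $B_i/2$ blocks remain. Each has at least $L_i$ informative queries. By Lemma A.2, all of these queries have ages in $(\ell_i,\ell_{i+1}]$, and they number at least $B_iL_i/2\ge4n/J$.

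These age ranges are disjoint, so at most $J/4$ levels are finished and not lucky. Each of the three exceptional events has probability at most $0.01$: a query of norm above $\rho$, a map $Q$ that is not good, and a repeated tag. The number $F$ of levels finished by the original algorithm therefore satisfies
$$\mathbb EF\le(0.25+0.04+0.03)J\le J/3.$$

Let $v=v_{n+1}$, so that $\|v\|\le1$, and let $v_i$ be its level-$i$ part. At an unfinished level, the maximum in $\Phi(v)$ is at least $-4\omega B_i$. At any level, some block has norm at most $\|v_i\|/\sqrt{B_i}$, so the maximum is at least $-\|v_i\|/(2\sqrt{B_i})-4\omega B_i$. By Cauchy–Schwarz,
$$f(\widehat w)\ge-\frac a2\sqrt F-\frac a{100}.$$

On the other hand, the unit vector with blocks $s_{i,b}/\sqrt{m_iJB_i}$ shows that $f(w^*)\le-\frac a2\sqrt J$. The expected error is thus at least
$$\frac a2\big(\sqrt J-\sqrt{J/3}\big)-\frac a{100}\ge\frac{a\sqrt J}5.$$
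Some fixed choice of $Q$ and of the secrets attains this average, which proves the first claim of the theorem. ∎

### A.4 Markov Chains

Use the construction with $\phi(k)=k^{1-2k}$. Then $\beta_i=\ell_i^{-2\ell_i}$ and $J_\phi(n)=\Theta(\log^*n)$. We generate the flags as follows.

At every time, start one *runner* for each level. A level-$i$ runner survives each of the next $\ell_i$ steps independently with probability $\ell_i^{-2}$, and then retires. Set $\chi_{i,t}=1$ if the runner started at time $t-\ell_i$ is alive at time $t$. Different flags use different runners, so the flags and tags have exactly the law used above.

Let the state record the levels and ages of the living runners, all tags since the start of the oldest one, and the current auxiliary randomness. This is a stationary Markov chain, and the earlier sample $\xi_t$ is a function of its state. From any state, all current runners are gone after one step with probability at least $1-\sum_i1/\ell_i\ge3/4$. On that event, the next state has a fixed law. Hence the mixing time is $1$, which completes the proof of Theorem 3.1.

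For Corollary 3.2, it remains to recall the standard bound $\Omega(\tau\epsilon^{-2})$. Take $g(w;\xi)=G\xi$ on $[-R/2,R/2]$, with $\xi\in\{\pm1\}$. At each step, redraw $\xi$ with probability $\min\{1,2/\tau\}$ from a law with mean $\delta$ or $-\delta$. The mixing time is at most $\tau$. Even with the redraw times revealed, the divergence between the two cases is $\mathcal O(\delta^2(1+n/\tau))$. Le Cam's two-point method gives error $\Omega(GR(1+n/\tau)^{-1/2})$.

The last item of the corollary follows because $J_\phi(n)\to\infty$ whenever $\phi$ is everywhere positive. ∎

## B Proof of Theorem 4.1

**Notation.** We use the normalization of Section 4, and write $u=w^*$ and $\psi(k)=\phi(rk)$. The symbol $\lesssim$ hides constants that depend only on $K$. The $\sigma$-field $\mathcal F_t$ now contains all samples and all algorithmic randomness through round $t$.

For the analysis, continue steps 1–3 until round $T+\ell_J\le2T$, omitting $y_s^i$ for $s>T$. Keep $w_t$ constant afterwards. Put $p_t=w_t-w_{t-1}$ and $\|p\|^2=\sum_t\|p_t\|^2$.

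Since $\operatorname{tr}M_t\le7/3$, the resolvent identity gives
$$P_t^i\succeq0,\qquad\sum_iP_t^i=I,\qquad\|P_t^i-P_s^i\|\le\frac{6|t-s|}{\kappa_i},\qquad\sum_i\frac{6\ell_i}{\kappa_i}\le7.\tag{3}$$

With independent $\gamma\sim N(0,\Gamma_t)$ and $\xi\sim\mu$, define
$$f_t(x)=\mathbb E_\gamma f(x+\gamma),\qquad U_t(x)=\mathbb E_{\gamma,\xi}\,g(x+\gamma;\xi)\in\partial f_t(x),\qquad V_t=U_t(x_t).$$
Since $\operatorname{tr}\Gamma_t\le4\eta^2$, we have $f\le f_t\le f+2\eta$.

Let $\nu_s$ be the law of $g(x_s+\gamma;\xi)$ for $\gamma\sim N(0,\Gamma_s)$ and $\xi\sim\mu$. Its mean is $V_s$. For $s\le t<s+\ell_i$, the law of $y_s^i$ given $\mathcal F_t$ is within $\psi(s+\ell_i-t)$ of $\nu_s$. We also use the Cauchy–Schwarz bound
$$\Big\|\int h\,d(\nu-\nu')\Big\|^2\le\|\nu-\nu'\|_1\int\|h\|^2\,d(\nu+\nu').\tag{4}$$

### B.1 Key Lemmas

The first lemma shows that smoothing pays for changes of the gradient in frequently seen directions.

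**Lemma B.1.** Let $H=\sum_{t=2}^T\max_{1\le i\le J}\sqrt{\kappa_i}\,\|P^i_{t-1}(V_t-V_{t-1})\|^2$, with $H=0$ if $J=0$. Then
$$T\big(f(x_T)-f(u)\big)\le\sum_{t=1}^T\langle V_t,\widetilde w_t-u\rangle+4\eta T-\frac\eta4H.$$

*Proof.* Fix $t\ge2$. Write $A=A_{t-1}$, $\varrho=\eta/(t-1)$ and $\Delta=V_t-V_{t-1}$. Let $h=\varrho Az$ for a vector $z$ chosen below.

Apply the subgradient inequality for $f_{t-1}$ at $x_t+\delta$, and average over $\delta\sim N(0,(\eta/t)^2M_t)$. This gives
$$f_{t-1}(x_{t-1}+h)\ge f_t(x_t)+\langle V_t,x_{t-1}+h-x_t\rangle-2\eta/t.$$

Since $\Gamma_{t-1}\succeq\varrho^2A$, Pinsker's inequality gives $\|N(h,\Gamma_{t-1})-N(0,\Gamma_{t-1})\|_1\le\sqrt{z^\top Az}$. The same quantity therefore bounds $\|U_{t-1}(x_{t-1}+h)-V_{t-1}\|$. By convexity,
$$f_{t-1}(x_{t-1}+h)\le f_{t-1}(x_{t-1})+\langle V_{t-1},h\rangle+\|h\|\sqrt{z^\top Az}.$$

For $1\le i\le J$, take $z=\frac12\sqrt{\kappa_i}(\kappa_iI+A)^{-1}\Delta$, and put $e^2=\Delta^\top(I-S^i_{t-1})\Delta$. (If $J=0$, take $z=0$.) Then $e^2\ge\|P^i_{t-1}\Delta\|^2$, and
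$$\langle\Delta,h\rangle=\tfrac12\varrho\sqrt{\kappa_i}\,e^2,\qquad\|h\|\le\tfrac12\varrho\sqrt{\kappa_i}\,e,\qquad z^\top Az\le e^2/4.$$
Combine the two inequalities, and use $(t-1)(x_t-x_{t-1})=\widetilde w_t-x_t$. We obtain
$$(t-1)\big(f_t(x_t)-f_{t-1}(x_{t-1})\big)\le\langle V_t,\widetilde w_t-x_t\rangle+2\eta-\frac\eta4\sqrt{\kappa_i}\|P^i_{t-1}\Delta\|^2.$$
Choose the maximizing $i$. For every $t\ge1$, add $f_t(x_t)-f(u)\le\langle V_t,x_t-u\rangle+2\eta$, and sum over $t$. ∎

The second lemma shows that all the lags together contribute only as much noise as one query.

**Lemma B.2.** We have
$$\sum_{s,i}\mathbb E\langle y_s^i,P_s^iy_s^i\rangle\lesssim T,\qquad\sum_t\mathbb E\|d_t\|^2\lesssim T,\qquad\mathbb E\|p\|^2\lesssim1.$$

*Proof.* Conditionally on $\mathcal F_s$, the mean of $\sum_i\langle y_s^i,P_s^iy_s^i\rangle$ is at most
$$\sum_i\int y^\top P_s^iy\,d\nu_s+\sum_i\psi(\ell_i)\lesssim1.$$
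This proves the first bound.

For arbitrary vectors $y^i$, (3) and Cauchy–Schwarz give $\|\sum_iP_t^iy^i\|^2\le\sum_i\langle y^i,P_t^iy^i\rangle$. If $\|y^i\|\le1$, replacing each $P_t^i$ by $P^i_{t-\ell_i}$ changes both the vector on the left and the sum on the right by at most $7$. This proves the second bound. The third follows from $\|p_t\|\le\eta\|d_t\|$. ∎

The third lemma limits the bias that can accumulate in rarely seen directions.

**Lemma B.3.** For $1\le i\le J$ and $j\in\{i-1,i\}$,
$$\sum_{s=1}^T\mathbb E\langle y_s^j,S_s^i(w_s-u)\rangle^2\lesssim4^i\kappa_i^2.$$

*Proof.* Write $S_t=S_t^i$, $\kappa=\kappa_i$ and $v_t=w_t-u$. The resolvent identity gives
$$S_{t-1}-S_t=\frac{S_{t-1}M_tS_t}\kappa=\frac{S_tM_tS_t}\kappa+\frac{S_tM_tS_{t-1}M_tS_t}{\kappa^2}\succeq\frac{S_tM_tS_t}\kappa.\tag{5}$$
Telescoping yields $\sum_t\|M_t^{1/2}S_tu\|^2\le\kappa$.

Next, let $X_t=\|M_t^{1/2}S_tw_{t-1}\|^2$, which is at least $\langle\hat d_t,S_tw_{t-1}\rangle^2$. Projection onto the ball multiplies a vector by a scalar in $[0,1]$. Therefore
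$$
\begin{aligned}
w_t^\top S_tw_t-w_{t-1}^\top S_{t-1}w_{t-1}&\le-\frac{X_t}\kappa+2\eta\|d_t\|\sqrt{X_t}+\eta^2\|d_t\|^2\\
&\le-\frac{X_t}{2\kappa}+3\kappa\eta^2\|d_t\|^2.
\end{aligned}
$$
Summing and applying Lemma B.2 gives $\sum_t\mathbb EX_t\lesssim\kappa^2$. Hence $Z_t=\|M_t^{1/2}S_tv_{t-1}\|^2$ satisfies $\sum_t\mathbb EZ_t\lesssim\kappa^2$.

For $t=s+\ell_j$, the definition of $M_t$ gives $\langle y_s^j,S_tv_{t-1}\rangle^2\le4^jZ_t$. By the first equality in (5),
$$\|S_sv_s-S_tv_{t-1}\|\le\sum_{k=s+1}^t\Big(\frac{\sqrt{3Z_k}}\kappa+\|p_k\|\Big).$$
The expected squares of the right-hand sides sum over $s$ to $\lesssim\ell_j^2\le\kappa^2$. Combining the last two estimates proves the lemma. ∎

### B.2 Proof of the Main Result

Put $h_i=\ell_i-1$, $q_s^i=P_s^iV_s$ and $c_s^i=P_s^iy_s^i$. The sum in Lemma B.1 equals $\sum_{s,i}\langle q_s^i,2w_s-w_{s-h_i}-u\rangle$. We split it into four terms:
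$$
\begin{aligned}
(A)&=\sum_{s,i}\langle c_s^i,w_{s+h_i}-u\rangle,&(B)&=\sum_{s,i}\langle q_s^i-c_s^i,w_s-u\rangle,\\
(C)&=\sum_{s,i}\langle q_s^i-c_s^i,w_{s+h_i}-w_s\rangle,&(D)&=\sum_{s,i}\langle q_s^i,2w_s-w_{s-h_i}-w_{s+h_i}\rangle.
\end{aligned}
$$

**Bounding (A).** This term equals $\sum_t\langle d_t,w_{t-1}-u\rangle$, which is at most $\frac1{2\eta}+\frac\eta2\sum_t\|d_t\|^2$. Lemma B.2 gives $\mathbb E(A)\lesssim\sqrt T$.

**Bounding (B).** Summation by parts over the levels gives
$$\sum_iP_s^i(V_s-y_s^i)=V_s-y_s^J+\sum_{i=1}^JS_s^i(y_s^i-y_s^{i-1}).$$
Given $\mathcal F_s$, the laws of $y_s^i$ and $y_s^{i-1}$ are within $2\psi(\ell_{i-1})$ of each other. By (4), Cauchy–Schwarz over $s$, and Lemma B.3,
$$\mathbb E(B)\lesssim T\psi(\ell_J)+\sqrt T\sum_{i=1}^J2^i\kappa_i\sqrt{\psi(\ell_{i-1})}.$$
The sum is at most $K$. Also $\kappa_{J+1}>\sqrt T$ and $\kappa_{J+1}\sqrt{\psi(\ell_J)}\le K$, so $T\psi(\ell_J)\le K^2$. Hence $\mathbb E(B)\lesssim\sqrt T$.

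**Bounding (C).** Expand $w_{s+h_i}-w_s$ into the increments $p_t$, with $t=s+\ell_i-k$ and $1\le k<\ell_i$. Condition on $\mathcal F_t$, and apply (4) to the map $y\mapsto(P_s^i)^{1/2}y$. This gives
$$\mathbb E\langle q_s^i-c_s^i,p_t\rangle\le\sqrt{\psi(k)}\,\Big(\mathbb E\!\int y^\top P_s^iy\,d\nu_s+\mathbb E\langle y_s^i,P_s^iy_s^i\rangle\Big)^{1/2}\big(\mathbb E\,p_t^\top P_s^ip_t\big)^{1/2}.$$
Fix $k$ and sum over $(s,i)$. The quantities in the first parentheses sum to $\lesssim T$ by Lemma B.2. By (3), those in the second sum to at most $8\,\mathbb E\|p\|^2\lesssim1$. Cauchy–Schwarz now gives
$$\mathbb E(C)\lesssim\sqrt T\sum_k\sqrt{\psi(k)}\lesssim\sqrt T.$$

**Bounding (D).** Level $0$ contributes nothing, since $h_0=0$. For $i\ge1$, extend $q_s^i$ by zero outside $1\le s\le T$. The contribution of level $i$ is
$$\sum_{s\in\mathbb Z}\langle q^i_{s+h_i}-q_s^i,\,w_{s+h_i}-w_s\rangle\le\ell_i^2\,\|p\|\Big(\sum_{t\in\mathbb Z}\|q_t^i-q_{t-1}^i\|^2\Big)^{1/2}.$$
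For $2\le t\le T$, we have $q_t^i-q_{t-1}^i=P^i_{t-1}(V_t-V_{t-1})+(P_t^i-P^i_{t-1})V_t$. Including the two boundary terms, the last factor above is at most
$$\kappa_i^{-1/4}\sqrt H+\frac{6\sqrt T}{\kappa_i}+2\le\kappa_i^{-1/4}\big(\sqrt H+8\sqrt T\big),$$
where we used $\kappa_i\le\sqrt T$. Since $\ell_i^2\kappa_i^{-1/4}=2^{-i}$,
$$(D)\le\|p\|\big(\sqrt H+8\sqrt T\big)\le\frac\eta4H+\frac{\|p\|^2}\eta+8\sqrt T\|p\|.$$
The first term cancels the negative term in Lemma B.1. The other two have expectation $\lesssim\sqrt T$ by Lemma B.2.

Combining the four bounds gives $T\,\mathbb E[f(x_T)-f(u)]\lesssim\sqrt T$. Undoing the normalization proves the theorem. ∎

## C Proof of Theorem 5.1

We use the notation of Section 5. Let $\mathcal F_t$ be the history through round $t$, let $u=w^*$, and let $V_t=\mathbb E_{\xi\sim\mu}g(w_t;\xi)$. Constants depend only on $\theta$. Define
$$e_{i,b}=Y_{i,b}-\sum_{s\in\text{block }(i,b)}V_s.$$
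Near the end of the run, $Y_{i,b}$ may involve samples after round $T$. These appear only in the analysis.

### C.1 Key Lemmas

**Lemma C.1.** The block errors satisfy
$$\mathbb E\|e_{i,b}\|^2\lesssim\ell_i,\qquad\|\mathbb E[e_{i,b}\mid\mathcal F_{b\ell_i}]\|\lesssim\frac{\ell_i}{\sqrt{\ell_{i+1}}},\qquad\mathbb E\Big\|\sum_{b:\,b'=c}e_{i,b}\Big\|^2\lesssim\ell_{i+1}.$$

*Proof.* Consider sums of $\ell$ centered oracle values at one level in consecutive rounds, at points chosen before the first of those rounds. Let $\sigma(\ell)$ be the supremum of their $L^2$ norms, so that $\sigma(1)\le2$. Splitting a sum in half and conditioning on the first half gives
$$\sigma(2\ell)^2\le2\sigma(\ell)^2+2\sigma(\ell)\sum_{k\le\ell}\phi(k).$$
Thus doubling $\ell$ increases $\sigma(\ell)/\sqrt\ell$ by at most $\frac1{2\sqrt\ell}\sum_{k\le\ell}\phi(k)$. These increments are summable over powers of two, because $\theta>1/2$. This proves the first bound.

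The samples in $e_{i,b}$ arrive more than $\ell_i$ rounds after round $b\ell_i$, and $\ell_{i+1}\le2\ell_i^{2\theta}$. This proves the second bound.

Finally, the vectors $e_{i,b}-\mathbb E[e_{i,b}\mid\mathcal F_{b\ell_i}]$ are martingale differences along each parity class of $b$. Summing $\ell_{i+1}/\ell_i$ of them and using the first two bounds proves the third. ∎

**Lemma C.2.** Let $q_i=\ell_i^{-1}\sum_{t\le T}\|w_t-a_{i,b_i(t)-1}\|^2$. Then
$$2\eta\sum_{t\le T}\langle d_t,w_t-u\rangle\le\frac54+2\eta^2\sum_{t\le T}\|d_t\|^2-\frac\alpha2\sum_{i=0}^{J+1}q_i.$$

*Proof.* Let $p_t$ be the anchor sum subtracted in the update. Nonexpansiveness of the projection gives
$$2\sum_t\langle\eta d_t+p_t,w_t-u\rangle\le1+2\eta^2\sum_t\|d_t\|^2+2\sum_t\|p_t\|^2.$$
Since $\sum_i\alpha/\ell_i\le1/4$, the last term is at most $\frac\alpha2\sum_iq_i$.

Now apply $2\langle w-a,w-u\rangle=\|w-a\|^2+\|w-u\|^2-\|a-u\|^2$ to each anchor. By Jensen's inequality, the average of $\|w_t-u\|^2$ over block $(i,b)$ is at least $\|a_{i,b}-u\|^2$. Telescoping over $b$ yields
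$$2\sum_t\langle p_t,w_t-u\rangle\ge\alpha\sum_i(q_i-1),$$
which proves the lemma. ∎

### C.2 Proof of the Main Result

Redefine $w_t=u$ for $t>T$. By Jensen's inequality,
$$\sum_{b\ge1}\|a_{i,b}-a_{i,b-1}\|^2\le q_i+1,\qquad\sum_{b\le T/\ell_i}\|a_{i,b}-a_{i+1,b'-1}\|^2\le\frac{\ell_{i+1}}{\ell_i}q_{i+1}.\tag{6}$$

The definition of $d_t$ gives
$$\sum_t\langle d_t,w_t-u\rangle=\sum_{i,b}\langle Y_{i,b},a_{i,b+3}-a_{i+1,b'+3}\rangle.$$
For each $s$, the terms containing $V_s$ telescope over $i$ to $\langle V_s,w_{s+3}-u\rangle$. Therefore
$$\sum_{t\le T}\langle V_t-d_t,w_t-u\rangle=\sum_{t\le T}\langle V_t,w_t-w_{t+3}\rangle-\sum_{i,b}\langle e_{i,b},a_{i,b+3}-a_{i+1,b'+3}\rangle.$$

By (6), the first sum on the right is at most $3\sqrt{T(q_0+1)}$. In the second sum, split the difference of averages as
$$(a_{i,b+3}-a_{i,b})+(a_{i,b}-a_{i+1,b'-1})+(a_{i+1,b'-1}-a_{i+1,b'+3}).$$
The middle difference is $\mathcal F_{b\ell_i}$-measurable, and the last depends on $b$ only through $b'$. Apply the three bounds of Lemma C.1 to the three differences, in that order, together with (6) and Cauchy–Schwarz. The expected contribution of level $i$ is then at most a constant times
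$$\sqrt{T(1+\mathbb Eq_i)}+\sqrt{T(1+\mathbb Eq_{i+1})}.$$

Since $\|d_t\|\le2(J+1)$, Lemma C.2 now yields
$$
\begin{aligned}
\mathbb E\sum_{t\le T}\langle V_t,w_t-u\rangle&\le\frac5{8\eta}+4\eta T(J+1)^2+\sum_{i=0}^{J+1}\Big(C\sqrt{T(1+\mathbb Eq_i)}-\frac{\alpha\,\mathbb Eq_i}{4\eta}\Big)\\
&\lesssim\frac1\eta+\eta T(J+2)^2\\
&\lesssim(J+2)\sqrt T.
\end{aligned}
$$
The second line follows by maximizing each summand over $\mathbb Eq_i\ge0$. Convexity of $f$ completes the proof. ∎
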